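# How Many Inputs Does a Random Kuramoto Lattice Need? Strong-Coupling Scaling Laws in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of heterogeneous oscillators can be held near a reference phase by pinning some of its nodes. We ask how many nodes must be pinned when they are chosen optimally, with full knowledge of the intrinsic frequencies. We answer this for the Kuramoto model on the $d$-dimensional torus, with uniform coupling $K$ and independent standard Gaussian frequencies centered at the reference frequency. The goal is a locally attracting locked state whose phases are all within a fixed $\gamma<\pi/4$ of the reference. When the torus grows first and $K$ grows afterwards, the expected minimum fraction of inputs has order $K^{-2/3}$, $K^{-2}\ln K$, and $K^{-4}$ in dimensions one, two, and three. It is $\exp(-(2\sqrt2\,\pi\gamma+o(1))K)$ in dimension four and $\exp(-\Theta(K^2))$ above. Threshold conditions based on the magnitudes of the frequencies need a fraction of order at least $1/K$. For $d\ge2$, our upper bounds are attained by repeatedly solving a convex program and pinning a node at which the phase constraint is active. For $d\ge 3$ and arbitrary frequencies that are small relative to $K$, this algorithm exceeds the optimum for any fixed stricter tolerance by at most an additive constant.

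## I. Introduction

Generators in a power grid, clocks in a wireless network, and cells in neural tissue must keep a common phase although their intrinsic frequencies differ. When coupling is local, it cannot do this unaided in a large network, because frequency errors accumulate with distance. One remedy is to pin a set of input nodes to an external reference.

Clark, Alomair, Bushnell, and Poovendran [1] posed the problem of selecting a smallest such set in a Kuramoto network. They gave threshold conditions that certify an input set, together with selection algorithms. In their simulations with Gaussian frequencies, the number of selected inputs falls as the coupling grows.

This leaves open how many inputs the network actually needs. The threshold conditions depend on the frequencies only through their magnitudes, so they ignore cancellation between fast and slow oscillators. Accounting for cancellation is difficult for two reasons. A new input can move other nodes away from the reference, so the problem is not monotone. Moreover, the inputs are chosen after the frequencies are observed, so a lower bound must cover every placement that exploits the sample.

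We determine the answer on lattices with uniform coupling $K$ and phase tolerance $\gamma<\pi/4$. The paper makes three contributions.

- For independent standard Gaussian frequencies, large $K$, and a sufficiently large torus, we find the expected minimum fraction of inputs up to constant factors for $d\le3$. We find its exact exponential rate for $d=4$, and the order of its logarithm for $d\ge5$ (Theorem 2).
- We give a selection algorithm that attains these rates for $d\geq 2$. For $d\ge3$ it also has a deterministic guarantee. If $\eta<\gamma$ and all frequencies are at most a small constant times $K$, it achieves tolerance $\gamma$ with at most a constant more inputs than are necessary for tolerance $\eta$ (Theorem 1).
- In the Gaussian setting, we show that the threshold conditions of [1] require an expected fraction of order at least $1/K$. They therefore overestimate the optimum by a polynomial factor for $d=2,3$ and by at least an exponential factor for $d\ge4$.

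Section II reviews earlier work, and Section III sets out the model. Section IV presents and analyzes the algorithm. Section V proves the scaling laws, Section VI compares them with the threshold conditions, and Section VII concludes.

## II. Related Work

Input selection for Kuramoto networks was studied in [1] and extended to signed couplings in [2]. Both works give approximation bounds relative to the best set that satisfies a sufficient condition. Our bounds concern the true minimum. Entrainment of random networks by a pacemaker was studied in [3]. Locking conditions based on linearization, for a given network without input selection, appear in [4], [5].

Lattices with random frequencies have mainly been studied without inputs. Strogatz and Mirollo [6] showed that the probability of locking at fixed coupling vanishes as the lattice grows. Hong, Park, and Choi [7] used the linearized model to identify four as the critical dimension for phase order, and computed the phase variance that we use below.

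The closest rigorous work is by Dario, Harel, and Peled [8]. For uniformly convex interactions in a random field, they proved that the height variance in a box of side $\ell$ has order $\ell^{4-d}$, $\ln\ell$, or $1$ for $d\le3$, $d=4$, or $d\ge5$. Külske and Orlandi [9] studied such surfaces with a thermal pinning potential. These results identify the relevant length scales, but they do not optimize over pinned sets or impose a bound at every node.

Several of our tools come from earlier work. As in [8], we control a nonlinear ground state by concentration and the Green's function of its linearization. The principle that many small Dirichlet obstacles act through their capacity, like a uniform damping term, is classical [10]. We also use Meyers' perturbation argument [11], Stampacchia's truncation method [12], and the comparison of a logarithmically correlated field with a tree [13].

## III. Model and Preliminaries

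This section defines the dynamics and the quantity to be estimated, and lists the standard results that we use.

### A. System Model

The node set is the torus $V=(\mathbb Z/N\mathbb Z)^d$, with $N\ge3$ and $n=N^d$. We write $u\sim v$ for nearest neighbors. In the frame of the reference signal, a nonempty input set $A$ gives the dynamics

$$\dot\theta_v=\omega_v-K\sum_{u\sim v}\sin(\theta_v-\theta_u)\quad(v\notin A),\qquad \theta_v\equiv0\quad(v\in A).\tag{1}$$

Orient the edges in the coordinate directions. Let $\nabla f$ be the vector of differences of $f$ across edges, let $\nabla^*$ be the adjoint of $\nabla$, and let $L=\nabla^*\nabla$. All norms use counting measure. We write $[x]_t$ for the projection of $x$ onto $[-t,t]$, and set

$$\xi=\omega/K,\qquad \Lambda_\eta=\{\theta:\|\theta\|_\infty\le\eta\},\qquad Y_s=\sum_v|\xi_v|\,\mathbf 1\{|\xi_v|>s\}.$$

The tolerance $\gamma\in(0,\pi/4)$ is fixed throughout. Positive constants $c,C$ may depend on $d$, $\gamma$, and other parameters that are held fixed. They never depend on $K$, $N$, or $\omega$.

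### B. Definition of Synchronization

**Definition 1.** The set $A$ is *$\gamma$-synchronizing* if (1) has an equilibrium in $\Lambda_\gamma$. The minimum size of such a set is denoted $m(\gamma)$.

The following lemma shows that this equilibrium has a basin whose width does not depend on $N$ or $K$.

**Lemma 1.** *Let $\theta^*\in\Lambda_\gamma$ be an equilibrium. If $\|\theta(0)-\theta^*\|_\infty<\pi/2-2\gamma$, then $\|\theta(t)-\theta^*\|_\infty$ is nonincreasing and tends to zero exponentially.*

*Proof:* Let $w=\theta-\theta^*$, and choose $\delta$ with $\|w(0)\|_\infty<\delta<\pi/2-2\gamma$. Off $A$ we have $\dot w=-K\nabla^*(\alpha\nabla w)$, where

$$\alpha_e=\cos\left(\nabla\theta^*_e+\tfrac12\nabla w_e\right)\frac{\sin(\nabla w_e/2)}{\nabla w_e/2}.$$

While $\|w\|_\infty\le\delta$, these weights are bounded below by a positive constant. The maximum principle then shows that $\|w\|_\infty$ never increases. Since $w$ vanishes on $A$ and the graph is connected, $\|w\|_2$ decays exponentially. ∎

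In [1], a set *guarantees practical synchronization* if every trajectory from $\Lambda_{init}$ stays in $\Lambda_{bound}$ and converges to a point of $\Lambda_{final}=\Lambda_\gamma$. Every such set is $\gamma$-synchronizing, so our lower bounds apply to that notion for all initial and bounding boxes. By Lemma 1, the two notions coincide when $\Lambda_{init}=\Lambda_{\gamma_0}$, $\gamma_0+3\gamma<\pi/2$, and $\Lambda_{bound}\supseteq\Lambda_{\gamma_0+2\gamma}$.

### C. Preliminary Results

The following facts are standard. See [14] for background on (P1)–(P3), and [15] for (P4).

**(P1)** For $d\ge3$, every $f$ on $V$ with mean $\bar f$ satisfies the Sobolev inequality $\|f-\bar f\|_{2d/(d-2)}\le C\|\nabla f\|_2$. Every finitely supported $h$ on $\mathbb Z^d$ satisfies $|h_0|\le C\|\nabla h\|_2$.

**(P2)** If $Q$ is an $r\times r$ square grid with $r\ge2$, then $(f_x-f_y)^2\le C\ln r\sum_{e\subset Q}(\nabla f_e)^2$ for $x,y\in Q$. There is also a function $h:\mathbb Z^2\to[0,1]$, supported within distance $r$ of $0$, with $h_0=1$ and $\|\nabla h\|_2^2\le C/\ln r$.

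**(P3)** The heat kernel $p_t=e^{-tL}\delta_0$ satisfies $\|\nabla p_t\|_1\le C(1+t)^{-1/2}$ and $\|p_t\|_\infty\le C((1+t)^{-d/2}+1/n)$.

**(P4)** An $M$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/(2M^2)}$. For centered Gaussian vectors, larger increment variances give a larger expected maximum (Sudakov–Fernique). The expected maximum is at most $C\int_0^\infty\sqrt{\ln\mathcal N(t)}\,dt$, where $\mathcal N(t)$ is the covering number in the $L^2$ metric (Dudley).

## IV. Convex Optimization Approach to Input Selection

We first describe the algorithm. We then bound the number of its iterations by comparing the energy that each new input adds with the total energy that any input set can add. Finally, we compare its output with the optimum. All results in this section are deterministic.

### A. The Algorithm

For $0\le b\le2\gamma$, define the even function $W_b$ by $W_b(0)=W_b'(0)=0$ and $W_b''(x)=\cos(\min\{|x|,b\})$. Write $W=W_{2\gamma}$ and $c_0=\cos2\gamma$. Then $c_0\le W''\le1$, and $W'=\sin$ on $[-2\gamma,2\gamma]$. The energy and its gradient are

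$$H(\theta)=\sum_eW(\nabla\theta_e)-\langle\xi,\theta\rangle,\qquad DH(\theta)=\nabla^*W'(\nabla\theta)-\xi .$$

A vector $\theta\in\Lambda_\gamma$ that vanishes on $A$ is an equilibrium exactly when $DH(\theta)$ is supported on $A$. For $\eta\le\gamma$, define

$$F(A)=\min\{H(\theta):\theta\in\Lambda_\gamma,\ \theta|_A=0\},\qquad \Phi(\eta)=\min_{\Lambda_\eta}H,\qquad \Gamma(\eta)=\Phi(\eta)-\Phi(\gamma).$$

> **Algorithm 1** (pinning at active constraints)
>
> 1. Start from a nonempty seed set, $A\leftarrow A_0$.
> 2. Compute the minimizer $\theta$ in the definition of $F(A)$.
> 3. If some node $v$ has $|\theta_v|=\gamma$, add one such node to $A$ and go to Step 2.
> 4. Otherwise return $\hat A=A$.

The algorithm solves at most $n$ convex programs. At termination no phase constraint is active, so $\hat A$ is $\gamma$-synchronizing.

For $d\ge3$ we use the seed $A_0=\{0\}\cup\{v:|\xi_v|>s\}$, where $s$ is a small constant. For $d=2$ the seed consists of the nodes whose coordinates, taken in $\{0,\dots,N-1\}$, are both multiples of $\lceil K\rceil$.

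### B. The Energy of an Input

For $d\ge3$ and $t\ge0$, define the nonlinear capacity of a point by

$$\operatorname{cap}(t)=\inf\Big\{\sum_eW(\nabla h_e):h\text{ finitely supported on }\mathbb Z^d,\ h_0=t\Big\}.$$

If $h$ and $h'$ are admissible for $t$ and $t'$, the energy of $(h+h')/2$ is below their average energy by at least $\frac{c_0}8\|\nabla(h-h')\|_2^2$. By (P1), this is at least $c(t-t')^2$. Since also $0\le\operatorname{cap}(t)\le dt^2$, the capacity is continuous, strictly convex, and strictly increasing.

**Lemma 2.** *Let $d\ge3$ and $\kappa>0$. There is an integer $n_0$ such that, for all sufficiently small $s$ and all $N\ge n_0$, each iteration that adds a node to a set with $|A|\ge n_0$ increases $F$ by at least $\operatorname{cap}(\gamma)-\kappa$.*

*Proof:* Let $\theta$ and $\theta'$ be the minimizers before and after $v$ is added, and let $w=\theta-\theta'$. By symmetry assume $\theta_v=\gamma$, so that $w_v=\gamma$. Optimality of $\theta$ gives $\langle DH(\theta),\theta'-\theta\rangle\ge0$. Hence

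$$H(\theta')-H(\theta)\ge\sum_e(\nabla w_e)^2\int_0^1(1-t)W''(\nabla\theta_e-t\nabla w_e)\,dt\ge\frac{c_0}2\|\nabla w\|_2^2.\tag{2}$$

We may therefore assume $\|\nabla w\|_2^2\le2\operatorname{cap}(\gamma)/c_0$.

Fix $\epsilon\in(0,\gamma)$ with $\operatorname{cap}(\gamma-\epsilon)\ge\operatorname{cap}(\gamma)-\kappa/2$. By (P1), fewer than $n_1=n_1(\epsilon)$ nodes satisfy $|w-\bar w|>\epsilon/2$. Set $n_0=2n_1+3$. Since $w$ vanishes on $A$, we get $|\bar w|\le\epsilon/2$. Thus the connected component $S$ of $\{w>\epsilon\}$ that contains $v$ has fewer than $n_1$ nodes.

The function $(w-\epsilon)\mathbf 1_S$ lifts to $\mathbb Z^d$, and its edge differences are no larger in modulus than those of $w$. Therefore

$$\sum_{e\text{ meeting }S}W(\nabla w_e)\ge\operatorname{cap}(\gamma-\epsilon).\tag{3}$$

We next show that $\theta$ is nearly constant around $v$. If $\theta_u>0$, then $u\notin A$ and $\theta_u$ is free to decrease. Optimality gives $\sum_{x\sim u}\sin(\theta_u-\theta_x)\le\xi_u\le s$. Every term is at least $-(\gamma-\theta_u)$, so each neighbor $x$ satisfies

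$$\gamma-\theta_x\le C(\gamma-\theta_u+s).$$

For small $s$, induction from $v$ yields $\gamma-\theta_u\le C's$ within distance $n_1$ of $v$, where $C'$ depends only on $d$ and $n_1$.

The function $W''$ is even and 1-Lipschitz. The term of (2) for an edge meeting $S$ is therefore at least $W(\nabla w_e)-C's(\nabla w_e)^2$. The other terms are nonnegative. The claim follows from (3) when $s$ is small. ∎

The next lemma bounds the total increase in energy, wherever the inputs are placed.

**Lemma 3.** *Let $\eta\le\gamma$, and let $h:\mathbb Z^d\to[0,\eta]$ satisfy $h_0=\eta$ and be supported within distance $N/2-2$ of $0$. For every $A$ and $s>0$,*

$$F(A)\le\Phi(\eta)+|A|\Big(\sum_eW(\nabla h_e)+s\|h\|_1\Big)+Y_s.$$

*Proof:* Let $\varphi$ attain $\Phi(\eta)$. Put $h^A_v=\max_{a\in A}h_{v-a}$ and $\theta_v=[\varphi_v]_{\eta-h^A_v}$. Then $\theta$ is feasible for $F(A)$.

Since $\theta$ is the pointwise median of $\varphi$ and $\pm(\eta-h^A)$, we have $|\nabla\theta_e|\le\max\{|\nabla\varphi_e|,|\nabla h^A_e|\}$. Also, $|\nabla h^A_e|$ is at most the largest difference across $e$ of a translate of $h$. Thus the first term of $H$ increases by at most $|A|\sum_eW(\nabla h_e)$.

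Since $|\theta-\varphi|\le h^A\le1$, the second term increases by at most $s|A|\|h\|_1+Y_s$. ∎

**Proposition 1.** *(a) Let $d\ge3$, $0<\eta<\gamma$, and $\kappa>0$. For each sufficiently small fixed $s$,*

$$(\operatorname{cap}(\gamma)-\operatorname{cap}(\eta)-\kappa)\,|\hat A|\le\Gamma(\eta)+C(1+Y_s).$$

*(b) Let $d=2$ and $s=K^{-1/2}$. There is a constant $\eta\in(0,\gamma)$ such that, for large $K$ and $N\ge 2K$,*

$$|\hat A|\le C\big(nK^{-2}+(\Gamma(\eta)+Y_s)\ln K\big).$$

*Proof:* (a) We may assume that $\kappa<\operatorname{cap}(\gamma)$. Bounded values of $N$ are absorbed in $C$. Choose $h$ with $h_0=\eta$ and energy at most $\operatorname{cap}(\eta)+\kappa/3$. Truncating it to $[0,\eta]$ does not increase the energy. Take $s\|h\|_1\le\kappa/3$.

The value of $F$ never decreases, and $F(A_0)\ge\Phi(\gamma)$. Lemmas 2 and 3 give

$$(|\hat A|-|A_0|-n_0)\Big(\operatorname{cap}(\gamma)-\frac\kappa3\Big)\le\Gamma(\eta)+|\hat A|\Big(\operatorname{cap}(\eta)+\frac{2\kappa}3\Big)+Y_s.$$

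Now use $|A_0|\le1+Y_s/s$.

(b) Inequality (2) holds in every dimension. Here $|w_v|=\gamma$, and $w$ vanishes at a seed node in a square of side $\lceil K\rceil$ that contains $v$. By (P2), each iteration increases $F$ by at least $c/\ln K$.

Apply Lemma 3 to $\eta$ times the function in (P2), with $r=K^{1/8}$. The coefficient of $|A|$ is at most $C\eta^2/\ln K+CK^{-1/4}$, with $C$ independent of $\eta$. For small $\eta$ and large $K$, this is less than half the increase per iteration. The claim follows because $|A_0|\le CnK^{-2}$. ∎

### C. Optimality Bound

Proposition 1 bounds the output in terms of $\Gamma(\eta)$. For $d\geq3$, the same quantity gives a lower bound on $m(\eta)$, and strict convexity of the capacity makes the constants compare favorably.

**Theorem 1.** *Let $d\ge3$ and $0<\eta<\gamma<\pi/4$. There are $s>0$ and $C$, depending only on $d,\eta,\gamma$, such that for all $N$, $K$, and $\omega$, Algorithm 1 returns a $\gamma$-synchronizing set with*

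$$|\hat A|\le m(\eta)+C(1+Y_s).$$

*In particular, $|\hat A|\le m(\eta)+C$ whenever $\|\omega\|_\infty\le sK$.*

*Proof:* We may assume that $N$ is large. Let $A^*$ be a minimum $\eta$-synchronizing set, with equilibrium $\theta\in\Lambda_\eta$, and let $q=DH(\theta)$.

Let $\varphi$ attain $\Phi(\gamma)$, and put $\tau=[\varphi-\theta]_{\gamma-\eta}$. Then $\varphi-\tau\in\Lambda_\eta$. On each edge, $\nabla\tau$ lies between $0$ and $\nabla(\varphi-\theta)$. Convexity of $W$ gives $H(\varphi-\tau)+H(\theta+\tau)\le H(\varphi)+H(\theta)$. Hence

$$\Gamma(\eta)\le H(\theta)-H(\theta+\tau)\le-\langle q,\tau\rangle\le(\gamma-\eta)\|q\|_1.\tag{4}$$

It remains to bound $|q_a|$ for $a\in A^*$. Set $\eta'=(\eta+\gamma)/2$ and

$$\beta=\frac{\operatorname{cap}(\eta')-\operatorname{cap}(\eta)}{\eta'-\eta},\qquad\beta'=\frac{\operatorname{cap}(\gamma)-\operatorname{cap}(\eta)}{\gamma-\eta},\qquad\kappa=\frac{\beta'-\beta}3>0.$$

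Choose a ball $B$ about $0$ that supports a function $h'$ with $h'_0=\eta'$ and energy at most $\operatorname{cap}(\eta')+\kappa(\eta'-\eta)$. Let $h$ minimize the energy among functions supported in $B$ with $h_0=\eta$. Then $\nabla^*W'(\nabla h)=0$ on $B\setminus\{0\}$. The tangent inequality for the energy at $h$, evaluated at $h'$, gives

$$\sum_{u\sim0}W'(\eta-h_u)\le\beta+\kappa.\tag{5}$$

Suppose that $|\xi|\le s$ on $a+B$, and translate so that $a=0$. The positive part of $\theta$ satisfies $\nabla^*W'(\nabla\theta_+)\le s$ on $B$. Indeed, the left side is nonpositive where $\theta\le0$ and is at most $\xi$ where $\theta>0$.

The function $z=(\theta_+-\eta+h)_+$ is supported in $B\setminus\{0\}$. Subtracting the equation for $\eta-h$ and testing with $z$ gives $c_0\|\nabla z\|_2^2\le s\|z\|_1$. Thus $z\le C_Bs$, where $C_B$ does not depend on $s$. By (5), for small $s$,

$$-q_a=\sum_{u\sim a}W'(\theta_u)+\xi_a\le\beta+2\kappa.$$

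The same argument applied to $-\theta$ and $-\xi$ gives $q_a\le\beta+2\kappa$.

At most $|B|Y_s/s$ inputs violate the assumption on $\xi$, and each has $|q_a|\le2d+|\xi_a|$. Therefore

$$\|q\|_1\le(\beta+2\kappa)\,m(\eta)+CY_s.$$

Proposition 1(a), applied with $\kappa(\gamma-\eta)$, and (4) give $(\beta'-\kappa)|\hat A|\le\|q\|_1+C(1+Y_s)$. The theorem follows because $\beta'-\kappa=\beta+2\kappa$. ∎

## V. Minimum Number of Inputs for Random Frequencies

From now on the $\omega_v$ are independent standard Gaussian variables. We state the scaling laws, reduce them to estimates for a uniformly damped lattice, and then treat each range of dimensions.

### A. Statement of the Scaling Laws

**Theorem 2.** *Fix $d\ge1$ and $\gamma\in(0,\pi/4)$, and let $\rho=\mathbb E[m(\gamma)]/n$. For $K\ge K_0$ and $N\ge N_0(K)$,*

$$\rho\asymp K^{-2/3}\ \ (d=1),\qquad\rho\asymp\frac{\ln K}{K^2}\ \ (d=2),\qquad\rho\asymp K^{-4}\ \ (d=3),\qquad\ln\frac1\rho\asymp K^2\ \ (d\ge5),$$

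*where $\asymp$ denotes equality up to factors depending only on $d$ and $\gamma$. For $d=4$ and every $\epsilon>0$, with $K_0$ and $N_0$ also depending on $\epsilon$,*

$$\left|\frac1K\ln\frac1\rho-2\sqrt2\,\pi\gamma\right|\le\epsilon .$$

*For $d\ge2$, the upper bounds on $\rho$ also hold for $\mathbb E|\hat A|/n$, with $s$ chosen sufficiently small when $d\ge3$.*

Throughout the proof, $K$ is large and $N$ is large in terms of $K$. Gaussian tails give $\mathbb EY_s\le ne^{-cK^2}$ for fixed $s$, and $\mathbb EY_s\le ne^{-cK}$ for $s=K^{-1/2}$.

### B. Comparison with a Damped Lattice

Given a length $\ell$, put $\lambda=\ell^{-2}$. For $b\in[0,2\gamma]$, let $\psi$ be the solution of

$$\nabla^*W_b'(\nabla\psi)+\lambda\psi=\xi.\tag{6}$$

It is unique by strict convexity, and it is an odd function of $\omega$. By the implicit function theorem, its Jacobian with respect to $\omega$ is $K^{-1}G_\alpha$, where

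$$G_\alpha=(\nabla^*\alpha\nabla+\lambda)^{-1},\qquad\alpha_e=W_b''(\nabla\psi_e)\in[\cos b,1].$$

With $R=W'(\nabla\psi)-W_b'(\nabla\psi)$, equation (6) reads $DH(\psi)=\nabla^*R-\lambda\psi$.

**Lemma 4.** *(a) If $\psi-g\in\Lambda_\eta$ with $\eta\le\gamma$, then*

$$\Gamma(\eta)\le\|\nabla g\|_2^2+C\|R\|_2^2+2\lambda\|\psi\|_1.$$

*(b) For any $\theta$ and $\epsilon>0$, the vector $\tau=[\psi-\theta]_\epsilon$ satisfies*

$$\frac{c_0}2\|\nabla\tau\|_2^2+\lambda\langle\psi,\tau\rangle\le\epsilon\|DH(\theta)\|_1+C\|R\|_2^2.$$

*Proof:* (a) Let $\varphi=\psi-g$ and $\theta\in\Lambda_\gamma$. Expanding $H$ at $\psi$ and using $c_0\le W''\le1$ gives

$$H(\varphi)\le H(\psi)+\tfrac12\|R\|_2^2+\|\nabla g\|_2^2-\lambda\langle\psi,\varphi-\psi\rangle,$$

$$H(\theta)\ge H(\psi)-\tfrac1{2c_0}\|R\|_2^2-\lambda\langle\psi,\theta-\psi\rangle.$$

Subtract, and use $\|\theta-\varphi\|_\infty\le2$.

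(b) On each edge, $\nabla\tau$ lies between $0$ and $\nabla(\psi-\theta)$. Hence

$$c_0\|\nabla\tau\|_2^2\le\langle DH(\psi)-DH(\theta),\tau\rangle=\langle R,\nabla\tau\rangle-\lambda\langle\psi,\tau\rangle-\langle DH(\theta),\tau\rangle.$$

Apply Young's inequality to the first term on the right. ∎

In the lower bounds below, $A$ is a minimum $\gamma$-synchronizing set, $\theta$ is its equilibrium, and $q=DH(\theta)$. Since $q$ is supported on $A$,

$$\|q\|_1\le(2d+1)\,m(\gamma)+Y_1.\tag{7}$$

For $b=0$, the solution of (6) is the Gaussian field $\zeta=G\xi$, where $G=(L+\lambda)^{-1}$. As $N\to\infty$,

$$\mathbb E\,\zeta_x\zeta_y\to\frac1{K^2(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{\cos(k\cdot(x-y))}{(\mu(k)+\lambda)^2}\,dk,\qquad\mu(k)=\sum_i2(1-\cos k_i).\tag{8}$$

Here $c|k|^2\le\mu(k)\le|k|^2$ and $\mu(k)=|k|^2+O(|k|^4)$.

### C. Dimensions Two and Three

Take $b=0$ and $\ell=TK^{2/(4-d)}$. By (8), $\mathbb E\zeta_x^2\asymp K^{-2}\ell^{4-d}=T^{4-d}$. Fix $T$ so that $\mathbb E|\zeta_x|\ge5$. Using $1-\cos t\le\min\{2,t^2\}$ in (8) gives

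$$\mathbb E(\zeta_x-\zeta_y)^2\le C|x-y|/\ell\qquad(|x-y|\le2\ell).\tag{9}$$

Since $|R_e|\le|\nabla\zeta_e|^3/6$, we also have $\mathbb ER_e^2\le C\ell^{-3}=o(\lambda)$.

**Lemma 5.** *For each fixed $\eta>0$ there is a random vector $g$ with $\zeta-g\in\Lambda_\eta$ and $\mathbb E\|\nabla g\|_2^2\le C\lambda n$.*

*Proof:* Let $r_z$ be the least integer $r\le\ell$ such that the oscillation of $\zeta$ on the graph ball of radius $r$ about $z$ exceeds $\eta$. Put $r_z=\ell$ if there is none. Give an edge $e$ with tail $z$ the length

$$\operatorname{len}(e)=2\eta/r_z+|\nabla\zeta_e|\,\mathbf 1\{|\nabla\zeta_e|>\eta\}.$$

We claim that $\zeta$ changes along any path by at most $\eta$ plus the length of the path. Cut the path each time $\zeta$ has first moved by more than $\eta$ since the previous cut. If a completed piece has $j$ edges, then $r_z\le j$ at each of its nodes. The terms $2\eta/r_z$ on that piece therefore sum to at least $2\eta$. The change over the piece is at most $\eta+|\nabla\zeta_e|$, where $e$ is its last edge, and so is at most its length. The change after the last cut is at most $\eta$. This proves the claim.

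Let $g_x=\min_y\{\zeta_y+\operatorname{dist}(x,y)\}$, with distances measured by these lengths. Then $\zeta-\eta\le g\le\zeta$ and $|\nabla g_e|\le\operatorname{len}(e)$.

By (9), a ball of radius $r\le\ell$ has $L^2$ diameter at most $C\sqrt{r/\ell}$. Below that scale its covering numbers satisfy $\mathcal N(t)\le C(r/(\ell t^2))^d$. By (P4), the oscillation on the ball has sixth moment at most $C(r/\ell)^3$. Thus $\mathbb P(r_z\le r)\le C(r/\ell)^3$, and summing over dyadic $r$ gives $\mathbb Er_z^{-2}\le C\lambda$. The other term of $\operatorname{len}(e)$ has second moment at most $\eta^{-4}\mathbb E|\nabla\zeta_e|^6\le C\ell^{-3}$. ∎

*Proof of Theorem 2 for $d=2,3$:* Lemmas 4(a) and 5 give $\mathbb E\Gamma(\eta)\le C\lambda n$. We have $\lambda\asymp K^{-2}$ for $d=2$ and $\lambda\asymp K^{-4}$ for $d=3$, so Proposition 1 gives the upper bounds.

For the lower bounds, apply Lemma 4(b) with $\epsilon=1$. If $|\zeta_v|\ge2$, then $\tau_v=\operatorname{sign}\zeta_v$. In all cases, therefore, $\zeta_v\tau_v\ge|\zeta_v|-4$. It follows that

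$$\mathbb E\|q\|_1\ge\lambda n-C\,\mathbb E\|R\|_2^2\ge\lambda n/2.\tag{10}$$

Together with (7), this settles $d=3$.

For $d=2$ we improve (7) by a logarithmic factor. Let $\alpha_e=\sin(\nabla\theta_e)/\nabla\theta_e\in(0,1]$ and $f=\gamma+|\theta|$. The equilibrium equations give $\nabla^*\alpha\nabla f\le|\xi|$ off $A$. At $a\in A$, the left side equals $-P_a$, where

$$P_a=\sum_{u\sim a}|\sin\theta_u|\ge|q_a|-|\xi_a|.$$

Let $h$ be the function in (P2) with $r=K^{1/8}$, and let $\chi_v=\max_{a\in A}h_{v-a}$. On an edge $e=xy$,

$$\nabla f_e\,\nabla(\chi^2f)_e=(\nabla(\chi f)_e)^2-f_xf_y(\nabla\chi_e)^2.$$

Testing $\nabla^*\alpha\nabla f$ with $\chi^2f$ therefore gives

$$-4\gamma^2\|\nabla\chi\|_2^2\le-\gamma\sum_{a\in A}P_a+2\gamma\sum_v\chi_v|\xi_v|.$$

With $s=K^{-1/2}$, we conclude that

$$\|q\|_1\le4\gamma|A|\|\nabla h\|_2^2+3\big(s|A|\|h\|_1+Y_s\big)\le\frac{C\,m(\gamma)}{\ln K}+3Y_s.$$

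By (10), $\rho\ge cK^{-2}\ln K$. ∎

### D. Dimension Four

Here $\rho$ is exponentially small, so the polynomially small error of the linearization cannot be neglected. We take $b=K^{-1/3}$ and show that $\psi$ is close to $\zeta$ outside an event of much smaller probability.

**Lemma 6.** *Let $d=4$, $b=K^{-1/3}$, and $1\le\ln\ell\le10K$. Then, for all $t>0$,*

$$\mathbb P(|\psi_x-\zeta_x|>t)\le2\exp(-cK^{4/3}t^2),\qquad\mathbb ER_e^2\le\exp(-cK^{4/3}).$$

*Proof:* Write $G=\int_0^\infty e^{-\lambda t}e^{-tL}dt$. The operator $\nabla G\nabla^*$ has 2-norm at most $1$. By (P3), its 1-norm is at most $C\int_0^\infty e^{-\lambda t}(1+t)^{-1}dt\le CK$. Riesz–Thorin interpolation gives

$$\|\nabla G\nabla^*\|_{4/3\to4/3}\le C\sqrt K.\tag{11}$$

Also $\|\nabla p_t\|_{4/3}\le\|\nabla p_{t/2}\|_1\|p_{t/2}\|_\infty^{1/4}$. For large $N$, (P3) therefore gives $\|\nabla G\delta_x\|_{4/3}\le CK$.

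Each directional component of $\nabla Gf$ has mean zero. Hence (P1) gives $\|\nabla Gf\|_4\le C\|LGf\|_2\le C\|f\|_2$. By duality,

$$\|G\nabla^*\|_{4/3\to2}\le C.\tag{12}$$

The vector $z=G_\alpha f$ satisfies $z=Gf+G\nabla^*((1-\alpha)\nabla z)$, with $0\le1-\alpha\le b^2$. Since $b^2\sqrt K\to0$, (11) implies $\|\nabla z\|_{4/3}\le2\|\nabla Gf\|_{4/3}$. Then (12) yields

$$\|(G_\alpha-G)f\|_2\le Cb^2\|\nabla Gf\|_{4/3}.\tag{13}$$

Take $f=\delta_x$. The gradient of $\psi_x-\zeta_x$ with respect to $\omega$ is $K^{-1}(G_\alpha-G)\delta_x$, which has norm at most $CK^{-2/3}$. This function of $\omega$ is odd and so has mean zero. The first claim follows from (P4).

Now take $f=\nabla^*\delta_e$. By (11)–(13), $\|G_\alpha f\|_2\le C$. Thus $\nabla\psi_e$ is odd and $(C/K)$-Lipschitz in $\omega$. Since $|R_e|\le(|\nabla\psi_e|-b)_+$ and $K^2b^2=K^{4/3}$, the second claim also follows from (P4). ∎

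Put $\nu=1/(8\pi^2K^2)$. The unit sphere in $\mathbb R^4$ has area $2\pi^2$, so (8) gives

$$\mathbb E\zeta_x^2\le\nu(\ln\ell+C),\qquad\mathbb E(\zeta_x-\zeta_y)^2\ge2\nu(\ln|x-y|-C)\quad(1\le|x-y|\le\ell).\tag{14}$$

For the second bound, restrict the integral to $1/|x-y|\le|k|\le\pi$ and use $(\mu+\lambda)^{-2}\ge|k|^{-4}-2\lambda|k|^{-6}$. The cosine term contributes $O(\nu)$, because its spherical average is $O((|k||x-y|)^{-3/2})$.

The constant in Theorem 2 comes from the extremes of $\zeta$ on two-dimensional slices of the lattice.

**Lemma 7.** *Fix $\gamma'\in(0,1)$ and $\epsilon>0$. Let $r=\lceil\exp(\sqrt2\,\pi\gamma'K)\rceil$ and $\ell=Kr$. If $Q$ is an $r\times r$ square parallel to the first two axes, then $\mathbb P(\max_Q\zeta\ge\gamma'-\epsilon)\to1$ as $K\to\infty$.*

*Proof:* Fix a large even integer $J$, and let $I=\lfloor\log_Jr\rfloor-1$. With a corner of $Q$ as origin, consider the points

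$$x=\sum_{j=1}^IJ^jx_j,\qquad x_j\in\{0,\dots,J/2-1\}^2.$$

If the highest digit at which $x$ and $y$ differ has index $j$, then $|x-y|\ge J^j/2$. By (14), $\mathbb E(\zeta_x-\zeta_y)^2\ge2j\nu(\ln J-C_1)$, with $C_1$ independent of $J$.

This lower bound is the increment variance of the tree field $X_x=\sum_{j=1}^IZ(x_j,\dots,x_I)$, where the variables $Z(\cdot)$ are independent centered Gaussians of variance $\nu(\ln J-C_1)$. Choose the digits greedily, starting from $x_I$. Each step takes the maximum of $J^2/4$ new independent variables. Hence

$$\mathbb E\max X\ge(1-\delta_J)\,2\sqrt\nu\,I\ln J,$$

where $\delta_J\to0$ as $J\to\infty$. For fixed $J$, $2\sqrt\nu\,I\ln J\to\gamma'$ as $K\to\infty$.

Sudakov–Fernique now gives $\mathbb E\max_Q\zeta\ge\gamma'-\epsilon/2$ for suitable $J$ and large $K$. By (14), the maximum is $CK^{-1/2}$-Lipschitz in $\omega$, so (P4) completes the proof. ∎

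*Proof of Theorem 2 for $d=4$:* For the upper bound, fix $\eta,\epsilon>0$ with $\eta+\epsilon<\gamma$, and take $\ln\ell=\sqrt2\,\pi\eta K$. Then $\eta^2=4\nu\ln^2\ell$, so (14) gives

$$\mathbb E(|\zeta_x|-\eta)_+^2\le C\exp\Big(-\frac{2\ln^2\ell}{\ln\ell+C}\Big)\le C\lambda.$$

Let $g=\psi-[\psi]_{\eta+\epsilon}$. Then $|g|\le(|\zeta|-\eta)_++(|\psi-\zeta|-\epsilon)_+$. By Lemma 6, $\mathbb E\|\nabla g\|_2^2\le C\,\mathbb E\|g\|_2^2\le C\lambda n$ and $\mathbb E|\psi_x|\le C$. Lemma 4(a) and Proposition 1(a) give

$$\rho\le\mathbb E|\hat A|/n\le C\lambda=C\exp(-2\sqrt2\,\pi\eta K).$$

For the lower bound, fix a small $\epsilon>0$, put $\gamma'=\gamma+3\epsilon$, and take $r$ and $\ell$ as in Lemma 7. The torus contains at least $n/(2r^2)$ disjoint squares $Q$ of the kind considered there. With probability at least $1/2$, a given square satisfies

$$\max_Q\zeta\ge\gamma+2\epsilon,\qquad\min_Q\zeta\le-\gamma-2\epsilon,\qquad\max_Q|\psi-\zeta|\le\epsilon.$$

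The first two conditions follow from Lemma 7 and symmetry. The third follows from Lemma 6 and a union bound over the $r^2=e^{O(K)}$ nodes of $Q$.

On such a square, $\tau=[\psi-\theta]_\epsilon$ takes both values $\epsilon$ and $-\epsilon$, for every $\theta\in\Lambda_\gamma$. By (P2), the edges of the square contribute at least $c/\ln r\ge c/K$ to $\|\nabla\tau\|_2^2$. Lemma 4(b) gives

$$\epsilon\,\mathbb E\|q\|_1\ge\frac{cn}{Kr^2}-\frac{Cn}{K^2r^2}-Cne^{-cK^{4/3}}.$$

The first term dominates. By (7), $\rho\ge cK^{-1}\exp(-2\sqrt2\,\pi\gamma'K)$. Both $\eta$ and $\gamma'$ can be taken arbitrarily close to $\gamma$, which proves the claim. ∎

### E. The Remaining Dimensions

*Proof of Theorem 2 for $d\ge5$:* Every node with $|\omega_v|>2dK$ must be an input, so $\rho\ge e^{-CK^2}$.

For the upper bound, take $b=2\gamma$, so that $R=0$, and take $\lambda=e^{-K^2}$. Let $z=G_\alpha\delta_x$, which is nonnegative. Testing its equation with $f=\min\{z,t\}$ gives $c_0\|\nabla f\|_2^2+\lambda\|f\|_2^2\le t$. For $N\ge\ell$, (P1) implies

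$$\|f\|_{2d/(d-2)}^2\le C\big(\|\nabla f\|_2^2+N^{-2}\|f\|_2^2\big)\le Ct.$$

Thus $|\{z\ge t\}|\le Ct^{-d/(d-2)}$, and this set is empty once $t$ exceeds a constant. Since $d/(d-2)<2$, integration gives $\|z\|_2\le C$.

It follows that $\psi_x$ is odd and $(C/K)$-Lipschitz in $\omega$. Apply Lemma 4(a) with $g=\psi-[\psi]_{\gamma/2}$. By (P4), $\mathbb E\Gamma(\gamma/2)\le ne^{-cK^2}$. Proposition 1(a) completes the proof. ∎

On a ring, the inputs divide the network into independent arcs, and a direct argument applies.

*Proof of Theorem 2 for $d=1$:* Write $t_j=\theta_{j+1}-\theta_j$. The equation at a non-input node $j$ is $\sin t_{j-1}-\sin t_j=\xi_j$.

For the upper bound, consider an arc $0,\dots,r$ with pinned endpoints. Let $S_j=\xi_1+\dots+\xi_j$ for $0\le j<r$, and let $M=\max_j|S_j|$. Call the arc *good* if $M\le\gamma/(\pi r)$. On a good arc, the intermediate value theorem gives $x\in[-M,M]$ such that the numbers $t_j=\arcsin(x-S_j)$ sum to zero. These define an equilibrium with $|\theta_j|\le\pi Mr\le\gamma$. By Kolmogorov's inequality, an arc fails to be good with probability at most $Cr^3/K^2$. Arcs of length one are always good.

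Let $\ell\asymp K^{2/3}$ be a power of two. Cut the ring into arcs of length $\ell$, and pin their endpoints and any leftover nodes. Then repeatedly pin the midpoint of every arc that is not good. The expected number of inputs is at most

$$\frac n\ell+\ell+\sum_{r=2,4,\dots,\ell}\frac nr\cdot\frac{Cr^3}{K^2}\le CnK^{-2/3}.$$

For the lower bound, let $r=\lceil(4K)^{2/3}\rceil$. Consider the event that $\omega_{r+1}+\dots+\omega_{2r}\ge5\sqrt r$, while for $1\le j\le r$ the sums $\omega_{j+1}+\dots+\omega_r$ and $\omega_{2r+1}+\dots+\omega_{2r+j}$ have modulus at most $2\sqrt r$. By independence and Kolmogorov's inequality, its probability is at least a positive constant.

Suppose that this event occurs and that none of the nodes $1,\dots,3r$ is an input. For $1\le j\le r$, an equilibrium in $\Lambda_\gamma$ would satisfy $\sin t_j-\sin t_{j+2r}\ge\sqrt r/K$, and hence $t_j-t_{j+2r}\ge\sqrt r/K$. Summing over $j$ gives $4\gamma\ge r^{3/2}/K\ge4$, which is false. Each of $\lfloor n/(3r)\rfloor$ disjoint arcs therefore contains an input with probability at least $c$. ∎

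## VI. Comparison with the Threshold Conditions

The certificate of [1] is a box with half-widths $\bar\theta_v$ that vanish on $A$. Its invariance condition [1, Proposition 1] implies

$$K\sum_{u\sim v}\sin(\bar\theta_v-\bar\theta_u)>|\omega_v|\qquad(v\notin A).\tag{15}$$

**Proposition 2.** *Let $K\ge1$. Any rule that selects a set $A$ satisfying (15) has $\mathbb E|A|\ge cn/K$.*

*Proof:* Sum (15) over $v\notin A$. Edges between non-input nodes cancel, so $\sum_{v\notin A}|\omega_v|\le2dK|A|$. Hence $\sum_v\min\{|\omega_v|,1\}\le(2dK+1)|A|$. Take expectations. ∎

In the regime of Theorem 2, even the best certified set exceeds the true minimum in expectation by a factor of at least $cK/\ln K$ for $d=2$, $cK^3$ for $d=3$, and $e^{cK}$ for $d\ge4$. The certificate protects against every assignment of signs to the frequencies, and these factors are a cost of that protection.

## VII. Conclusions and Future Work

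We determined how the minimum density of inputs in a Kuramoto lattice with Gaussian frequencies scales at strong coupling. Below dimension four it decays polynomially, and above dimension four it has a Gaussian tail. In dimension four it decays exponentially, at a rate set by the extremes of the phase field on two-dimensional slices. For $d\ge2$, pinning nodes at which a convex relaxation meets its constraints attains all of these rates.

The leading constants for $d\le3$ and the exact exponent for $d\ge5$ remain open. Our estimates use the lattice structure, so the geometric random graphs simulated in [1] require further work. It would also be of interest to find the corresponding laws when only the phase differences across edges are constrained.
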